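# A SHORT PROOF OF THE ORACLE PROPERTY FOR HIGH-DIMENSIONAL GENERALIZED VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lian (2012) showed that, in a sparse generalized varying-coefficient model, the adaptive group lasso spline estimator equals the oracle estimator with probability tending to one, and gave its rate of convergence. We derive both conclusions from a single inequality, obtained by writing the score exactly as that of a weighted least squares problem. The proof needs no higher-order expansions, projections, subdifferentials, eigenvalue theory for spline design matrices, or exponential inequalities, and it uses only second moments of the noise. The growth conditions on the dimension, the sparsity, and the weights are unchanged. We also show that selection tolerates a misspecified variance function in the usual models, but not in all models.

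*Key words and phrases:* Adaptive group lasso, B-splines, oracle property, quasi-likelihood.

## 1. Introduction

Varying-coefficient models let the effect of each predictor change smoothly with an index variable (Hastie and Tibshirani (1993)). In the generalized version, a response $Y$ with conditional mean $\mu=E[Y|X,T]$ is related to predictors $X=(X_1,\ldots,X_p)^\top$ and an index $T\in[0,1]$ by

$$g(\mu)=X^\top\alpha_0(T), \tag{1.1}$$

$$Var(Y|X,T)=V(\mu). \tag{1.2}$$

The link $g$ and the variance function $V$ are known, and the functions $\alpha_0=(\alpha_{01},\ldots,\alpha_{0p})^\top$ are to be estimated. When $p$ is large, one also wants to know which of them vanish.

A standard approach expands each function in splines and applies the adaptive group lasso (Wang and Leng (2008)) to the blocks of spline coefficients. Wei, Huang, and Li (2011) studied it for least squares with diverging $p$, and Lian (2012) treated quasi-likelihood. Lian's main result, his Theorems 1 and 2, is the oracle property: the estimator coincides with the one computed from the relevant predictors alone, and so inherits its rate. The number of relevant predictors may diverge.

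Related results were later proved for other models. Ma et al. (2015) considered additive coefficients with a fixed number of relevant predictors. Yang and Maiti (2020) considered generalized additive models with sub-Gaussian errors and curvature bounded above and below. The general selection theorems of Huang and Zhang (2012) and Li et al. (2015) concern $l_1$ penalties and have their own smoothness and design conditions.

Lian obtains the rate from a third-order expansion of the subgradient equation, a lemma on the projected score, and the eigenvalue bounds of Huang, Wu, and Zhou (2004) for spline design matrices. Selection then takes a further expansion and Bernstein's inequality. Here we use the mean value theorem once. This gives inequality (A.3) below, whose left side has two terms. The second is the estimation error. The first is a weighted prediction error, and its weights are exactly those in the scores of the irrelevant predictors. Selection therefore follows by the Cauchy–Schwarz inequality, with no remainder to estimate. What is left is three short moment bounds.

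Several ingredients are borrowed. Localizing to a ball and then checking the scores of the irrelevant predictors is Lian's plan, and the latter step is the primal-dual witness method (Wainwright (2009)). Testing the optimality condition against the estimation error is the basic inequality for convex losses, as in Huang and Zhang (2012). We split its cross term as Koltchinskii, Lounici, and Tsybakov (2011) do for least squares. Our noise bound is a form of Nemirovski's inequality with its usual probabilistic proof (Dümbgen et al. (2010)); Lounici et al. (2011) applied such inequalities to the group lasso.

Section 2 defines the estimator and states the two theorems. Section 3, which the proofs do not depend on, examines what happens when (1.2) fails. The conditions and proofs are in the Appendix. Lian's separate results on the initial estimator and on the extended BIC are not considered.

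## 2. Spline Estimator and Oracle Properties

Let $(X_i,T_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. observations from the model, whose distribution may depend on $n$. Only $\alpha_{01},\ldots,\alpha_{0s}$ are nonzero, and both $s$ and $p$ may diverge. The superscript $(1)$ marks the part of a vector that belongs to the first $s$ predictors. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2[0,1]$ norm of a function.

### 2.1. Convergence rate and variable selection

Let $B=(B_1,\ldots,B_K)^\top$ be the normalized B-spline basis of fixed order $q$ with equally spaced knots, where $K\to\infty$. These functions are nonnegative and sum to one, at most $q$ of them are nonzero at any point, and $\int_0^1B_k=O(1/K)$. Put $Z_{ij}=X_{ij}B(T_i)$ and $Z_i=(Z_{i1}^\top,\ldots,Z_{ip}^\top)^\top$.

With the negative quasi-likelihood $Q(\mu,y)=\int_\mu^y(y-t)/V(t)\,dt$, a parameter $\lambda\ge0$, and weights $w_j\ge0$, the adaptive group lasso minimizes

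$$F(a)=\sum_{i=1}^nQ(g^{-1}(Z_i^\top a),Y_i)+n\lambda\sum_{j=1}^pw_j\|a_j\| \tag{2.1}$$

over $a=(a_1^\top,\ldots,a_p^\top)^\top\in\mathbb R^{Kp}$. The oracle estimator $\hat a^{(1)}$ minimizes

$$F_1(a^{(1)})=F(a^{(1)},0),\qquad a^{(1)}\in\mathbb R^{Ks}, \tag{2.2}$$

and we set $\hat\alpha_j=B^\top\hat a_j^{(1)}$.

Let $d$ be the smoothness in condition (c7) of the Appendix, and let $a_0\in\mathbb R^{Ks}$ hold the coefficients of the spline approximations to $\alpha_{01},\ldots,\alpha_{0s}$ defined there. Write $\|w'\|^2=\sum_{j\le s}w_j^2$ and

$$r_n^2=\frac{Ks}{n}+\frac{s^2}{K^{2d}}+\lambda^2K\|w'\|^2 .$$

Assumptions (A) and (B) are those of Lian (2012), expressed through $r_n$.

**Assumption (A).** $(Ks)^{3/2}r_n\to0$.

**Theorem 1.** *Assume* (1.1), (c1)–(c8), *and* (A). *With probability tending to one,* (2.2) *has a unique minimizer. It satisfies* $\|\hat a^{(1)}-a_0\|^2=O_P(Kr_n^2)$ *and*

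$$\sum_{j=1}^s\|\hat\alpha_j-\alpha_{0j}\|^2=O_P(r_n^2). \tag{2.3}$$

Lian's statement has an extra factor $s$ in the last term of $r_n^2$, so it follows from (2.3).

**Assumption (B).** $\sqrt{n\log(p\vee n)}+nr_n/\sqrt K=o(n\lambda\min_{j>s}w_j)$.

**Theorem 2.** *In the model* (1.1)–(1.2), *assume* (c1)–(c9), (A), *and* (B). *With probability tending to one,* $\hat a=(\hat a^{(1)},0)$ *is the unique minimizer of* (2.1).

The adaptive group lasso thus removes every irrelevant predictor and has the rate (2.3). If $\min_{j\le s}\|\alpha_{0j}\|/r_n\to\infty$, then (2.3) shows that it also keeps every relevant one.

### 2.2. Conditions used in the proofs

The proofs do not use (c3), (c4), or the upper bound in (c8). The variance relation (1.2) and the Bernstein-type condition (c9) enter only through one consequence,

$$\max_{k\le K}E\big[B_k^2(T)\,\rho_2(X^\top\alpha_0(T))\big]=O(1/K), \tag{2.4}$$

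where $\rho_l(x)=[dg^{-1}(x)/dx]^l/V(g^{-1}(x))$. Theorem 2 therefore remains true with (2.4) in place of both (1.2) and (c9).

Both theorems also hold for data-dependent $\lambda$ and $w_j$ if (A) and (B) hold in probability. The radius $b$ in the Appendix can then still be chosen nonrandom, with $\sqrt Kr_n=o_P(b)$, and nothing else changes.

## 3. Examples

Quasi-likelihood is often used with a working variance function, so in this section we do not assume (1.2). Theorem 1 is unaffected. The first two examples show that Theorem 2 usually survives as well, and the third shows that (1.2) cannot simply be deleted from it. The notation is that of the Appendix.

**Example 1.** By (c4), $EB_k^2(T)=O(1/K)$, so (2.4) holds whenever $\rho_2(X^\top\alpha_0(T))$ is bounded. This covers least squares, logistic regression, and every model with a bounded linear predictor, whatever the true variance. It also covers the case in which the moments in (c5) are bounded conditionally on $(X,T)$. In any model, (2.4) follows from (c9) if $Var(Y|X,T)/V(\mu)$ is bounded away from zero.

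**Example 2.** Suppose that the true model has an intercept, $X_1\equiv1$. The sums $\sum_iq_2(\eta_i,Y_i)B_k^2(T_i)$ are then diagonal entries of the matrix in (c8), so their maximum is $O_P(n/K)$. Together with (A.2) and Lemma A.1, this gives Lemma A.2(ii), the only place where (2.4) is used. Theorem 2 then needs neither (1.2) nor (c9).

**Example 3.** We construct a model in which (1.1), (c1)–(c9), (A), and (B) hold but $\hat a$ does not minimize (2.1). Take $g=\log$, $V(\mu)=\mu$, $T$ uniform, $d=2$, $q=4$, and $K\asymp n^{1/5}$. Let $s=4^L+1$ and $p=s+1$, with the integer $L$ chosen so that $s\asymp\log n$. Fix smooth functions $\phi,\psi:\mathbb R\to[0,1]$ supported in $[0,1]$, with $\psi\not\equiv0$ and $\phi=1$ on a neighborhood of the support of $\psi$. Put $\theta(t)=\phi(L^4t)\log L$.

Let $M$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Let $\zeta_1$ be a random sign and $(\zeta_2,\ldots,\zeta_s)$ a uniformly chosen row of $M^{\otimes L}$, independent of each other and of $T$. Then $E\zeta\zeta^\top=I$ and $\sum_{j\ge2}\zeta_j=2^L$. Set

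$$X^{(1)}=e^{-\theta(T)}\zeta,\quad X_p=\zeta_1,\quad \alpha_{01}(t)=L^{-8}\psi(L^4t),\quad \alpha_{0j}=2^{1-L}\theta e^{\theta}\ \ (2\le j\le s),$$

and $Y=\mu\pm1/2$ with an independent random sign. The $\alpha_{0j}$ have uniformly bounded second derivatives. We may therefore take $a_{0jk}$ to be the value of $\alpha_{0j}$ at the $k$th knot average, which has uniform error $O(K^{-2})$ (De Boor (2001, Chap. XII)).

Conditions (c1), (c2), (c4), (c7), and (c9) are immediate. Both $m_i$ and $\eta_i$ equal $2\theta(T_i)+o(1)$ uniformly, and $Ee^{4\theta(T)}\le2$, which gives (c5). For any fixed $\tau$ and $\|\delta\|\le\tau$, the variable $x=Z_i^\top\delta$ has $|x|\le\tau\sqrt p$ and $Ex^2=O(p/K)$. Splitting at $|x|=1$ gives $Ee^{2\eta_i+2x}=O(1+L^4e^{2\tau\sqrt p}p/K)=O(1)$, which is (c6).

The matrix in (c8), divided by $n$, is the average of the terms $(1+o(1))\,\zeta\zeta^\top\otimes B(T)B(T)^\top$ over the sample. Without the scalar factors, this average is within $O_P(s/\sqrt n)=o_P(1/K)$ of $I\otimes\int BB^\top$ in Frobenius norm. The eigenvalues of $\int BB^\top$ are of exact order $1/K$, by the $L_2$ stability of B-splines. This gives (c8), and (c3) follows in the same way from $Ee^{-2\theta(T)}\to1$.

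Now take $\lambda=n^{-9/20}$, $w_1=1$, $w_2=\cdots=w_s=s^{-1/2}$, and $w_p=\sqrt L$. Then $r_n\asymp\lambda\sqrt K\asymp n^{-7/20}$, and (A) and (B) hold. Since $\|a_{01}\|\asymp\sqrt KL^{-10}$, Theorem 1 gives $\|\hat a_1-a_{01}\|=o_P(\|a_{01}\|)$. For large $n$, $X_1=X_p/L$ wherever $B(T)^\top a_{01}\ne0$. Replacing the blocks $(\hat a_1,\hat a_p)=(\hat a_1,0)$ by $(\hat a_1-a_{01},a_{01}/L)$ thus changes no fitted value. It lowers the penalty on these two blocks from $(1+o_P(1))n\lambda\|a_{01}\|$ to $o_P(n\lambda\|a_{01}\|)$. With probability tending to one, $\hat a$ is not a minimizer.

## Appendix. Technical Proofs

Let $q_l(x,y)=(\partial^l/\partial x^l)Q(g^{-1}(x),y)$, so that

$$q_1(x,y)=-(y-g^{-1}(x))\rho_1(x),\qquad q_2(x,y)=\rho_2(x)-(y-g^{-1}(x))\rho_1'(x).$$

The letter $C$ denotes constants free of $n,i,j,k$. The only approximation result we need is that, under (c7), there are $a_{0j}\in\mathbb R^K$ with $\sup_t|B(t)^\top a_{0j}-\alpha_{0j}(t)|\le CK^{-d}$ (De Boor (2001, Chap. XII)). These blocks form $a_0$. We abbreviate

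$$U_i=Z_i^{(1)},\qquad m_i=X_i^\top\alpha_0(T_i),\qquad \eta_i=U_i^\top a_0,\qquad e_i=\eta_i-m_i,$$

$$\epsilon_i=q_1(m_i,Y_i),\qquad h_i=q_2(m_i,Y_i).$$

The regularity conditions are Lian's, with his numbering. Bounds are uniform in $n$ and $j$, and those on sample matrices hold with probability tending to one.

(c1) $|X_j|\le C$ for all $j$.

(c2) $V$ has two continuous derivatives and $g$ has three. As is implicit in (2.1), the loss is defined for all real $x$; we use only that it has three continuous derivatives in $x$.

(c3) The eigenvalues of $n^{-1}\sum_iX_i^{(1)}X_i^{(1)\top}$ lie between two positive constants.

(c4) $T$ has a continuous density supported on $[0,1]$.

(c5) $q_2>0$, and $Eq_l^2(m_i,Y_i)\le C$ for $l=1,2,3$.

(c6) For some fixed $\tau>0$, $Eq_3^2(U_i^\top a,Y_i)\le C$ whenever $\|a-a_0\|\le\tau$.

(c7) For $j\le s$, the derivative of $\alpha_{0j}$ of order $d'$ is Hölder with exponent $d-d'$ and constant $C$. Here $d>1/2$, $d'$ is the largest integer below $d$, and $q\ge d+2$.

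(c8) The eigenvalues of $\sum_iq_2(\eta_i,Y_i)U_iU_i^\top$ lie between two positive constant multiples of $n/K$.

(c9) For some $J>0$, $E|B_k(T_i)\epsilon_i|^l\le l!\,J^{l-2}/(2K)$ for all $k$ and all integers $l\ge2$.

By (1.1), $E[\epsilon_i|X_i,T_i]=0$ and $E[h_i|X_i,T_i]=\rho_2(m_i)$. Under (1.2) we also have $E[\epsilon_i^2|X_i,T_i]=\rho_2(m_i)$, so (2.4) is the case $l=2$ of (c9). Since $q^{-1/2}\le\|B(t)\|\le1$ and $\|U_i\|=\|X_i^{(1)}\|\,\|B(T_i)\|$,

$$\|Z_{ij}\|\le C,\qquad \|U_i\|^2\le Cs,\qquad |e_i|\le C\sqrt sK^{-d}\|U_i\|. \tag{A.1}$$

**Proof of Theorem 1.** By (A), we can choose $b=b_n$ with $\sqrt Kr_n=o(b)$ and $Ks^{3/2}b\to0$. Let

$$I_i=\big[\eta_i-b\|U_i\|,\ \eta_i+b\|U_i\|\big],\qquad \omega_i=\int_{I_i}|q_3(x,Y_i)|\,dx .$$

Then $q_2(\cdot,Y_i)$ varies by at most $\omega_i$ on $I_i$, and $\sum_i\omega_i=o_P(n/(Ks))$ by Lemma A.1 below. By (c8) and (A.1), there is a constant $c>0$ such that, with probability tending to one, all eigenvalues of $\sum_i(q_2(\eta_i,Y_i)-\omega_i)U_iU_i^\top$ are at least $2cn/K$. We work on this event. On it the $U_i$ span $\mathbb R^{Ks}$, so $F_1$ is strictly convex because $q_2>0$.

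Let $\check a$ minimize $F_1$ over the ball $\|a-a_0\|\le b$, and put

$$\delta=\check a-a_0,\qquad v_i=U_i^\top\delta,\qquad u_i=U_i^\top\check a-m_i=v_i+e_i .$$

The interval $I_i$ contains $U_i^\top\check a$. For large $n$ it also contains $m_i$, by (A.1) and $\sqrt sK^{-d}\le r_n=o(b)$. Hence $D_i=\int_0^1q_2(m_i+tu_i,Y_i)\,dt$ is positive and satisfies

$$q_1(U_i^\top\check a,Y_i)=\epsilon_i+D_iu_i,\qquad |D_i-q_2(\eta_i,Y_i)|\le\omega_i,\qquad D_i\le h_i+\omega_i. \tag{A.2}$$

Moving from $\check a$ to $\check a-t\delta$, $0<t<1$, cannot decrease $F_1$, and it raises the penalty by at most $tn\lambda\|w'\|\|\delta\|$. Letting $t\downarrow0$ gives $\sum_i(\epsilon_i+D_iu_i)v_i\le n\lambda\|w'\|\|\delta\|$. Therefore

$$\sum_iD_iu_iv_i\le R\|\delta\|,\qquad\text{where } R=\Big\|\sum_i\epsilon_iU_i\Big\|+n\lambda\|w'\| .$$

Now $2u_iv_i=u_i^2+v_i^2-e_i^2$, and $\sum_iD_iv_i^2\ge2c(n/K)\|\delta\|^2$ on our event. Using $2R\|\delta\|\le c(n/K)\|\delta\|^2+KR^2/(cn)$, we obtain

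$$\boxed{\ \sum_iD_iu_i^2+\frac{cn}{K}\|\delta\|^2\ \le\ \sum_iD_ie_i^2+\frac{KR^2}{cn}\ =\ O_P(nr_n^2).\ } \tag{A.3}$$

The stated order follows from (A.1), (A.2), and (c5), which give

$$\sum_iD_ie_i^2\le\frac{Cs^2}{K^{2d}}\sum_i(h_i+\omega_i)=O_P\Big(\frac{ns^2}{K^{2d}}\Big),\qquad E\Big\|\sum_i\epsilon_iU_i\Big\|^2=nE\big[\epsilon_1^2\|U_1\|^2\big]\le Cns .$$

By (A.3), $\|\delta\|=O_P(\sqrt Kr_n)=o_P(b)$. With probability tending to one, $\check a$ is thus interior to the ball, and by strict convexity it is the unique global minimizer $\hat a^{(1)}$. Finally, $(B^\top\delta_j)^2\le\sum_kB_k\delta_{jk}^2$ by Jensen's inequality, so

$$\sum_{j\le s}\|\hat\alpha_j-\alpha_{0j}\|^2\le C\|\delta\|^2/K+CsK^{-2d}=O_P(r_n^2).\qquad\square$$

**Lemma A.1.** $\sum_i\omega_i=o_P(n/(Ks))$.

**Proof of Lemma A.1.** Condition (c6) concerns one $a$ at a time, so we average over $a$. Let $N=Ks\ge2$, and let $\xi$ be uniform on the centered ball of radius $\sqrt{2N}$ in $\mathbb R^N$, independent of the data. Its projection on any unit vector has density proportional to $(1-t^2/(2N))_+^{(N-1)/2}$. This function is at least $1/2$ on $[-1,1]$ and at most $e^{-t^2/8}$ everywhere, so the density exceeds $1/11$ on $[-1,1]$. Hence

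$$\omega_i=b\|U_i\|\int_{-1}^1\big|q_3(\eta_i+tb\|U_i\|,Y_i)\big|\,dt\le11\,b\|U_i\|\,E_\xi\big|q_3(U_i^\top(a_0+b\xi),Y_i)\big| .$$

As $\|b\xi\|\le b\sqrt{2Ks}\to0$, Fubini's theorem, (A.1), and (c6) give $E\omega_i\le C\sqrt s\,b=o(1/(Ks))$. $\square$

**Proof of Theorem 2.** We continue on the event above, with $\check a=\hat a^{(1)}$. By (A.2), the gradient of the loss with respect to $a_j$ at $\hat a$ is exactly

$$S_j=\sum_i\epsilon_iZ_{ij}+\sum_iD_iu_iZ_{ij}.$$

Let $H=\max_k\sum_iD_iB_k^2(T_i)$. The Cauchy–Schwarz inequality, applied to each coordinate, gives

$$\Big\|\sum_iD_iu_iZ_{ij}\Big\|^2\le CH\sum_k\ \sum_{i:B_k(T_i)\ne0}D_iu_i^2\le CqH\sum_iD_iu_i^2 .$$

The right side does not depend on $j$, and its last factor is bounded in (A.3). Lemma A.2 below then yields

$$\max_{j>s}\|S_j\|=O_P\big(\sqrt{n\log(p\vee n)}+nr_n/\sqrt K\big).$$

By (B), with probability tending to one, $\|S_j\|<n\lambda w_j$ for every $j>s$.

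For $\gamma\in\mathbb R^{Kp}$, convexity bounds $F(\hat a+\gamma)-F(\hat a)$ below by the one-sided directional derivative

$$F'(\hat a;\gamma)=F_1'(\hat a^{(1)};\gamma^{(1)})+\sum_{j>s}\big(S_j^\top\gamma_j+n\lambda w_j\|\gamma_j\|\big).$$

The first term is nonnegative because $\hat a^{(1)}$ minimizes $F_1$. The sum is positive unless $\gamma_j=0$ for all $j>s$, and that case is covered by the uniqueness in Theorem 1. Thus $F(\hat a+\gamma)>F(\hat a)$ for all $\gamma\ne0$. $\square$

**Lemma A.2.** (i) $\max_{j\le p}\|\sum_i\epsilon_iZ_{ij}\|=O_P(\sqrt{n\log(p\vee n)})$. (ii) $H=O_P(n/K)$.

**Proof of Lemma A.2.** (i) Let $\sigma_i$ be independent random signs, independent of the data, and let $l=\lceil\log(p\vee n)\rceil$. We use two textbook facts (Ledoux and Talagrand (1991, Chaps. 4 and 6)):

- Symmetrization: $E\|\sum_iW_i\|_*^2\le4E\|\sum_i\sigma_iW_i\|_*^2$ for independent centered random vectors $W_i$ and any norm $\|\cdot\|_*$.
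- Khintchine's inequality: $\{E(\sum_i\sigma_iz_i)^{2l}\}^{1/l}\le Cl\sum_iz_i^2$ for real $z_i$, with an absolute constant $C$.

Summing the second over coordinates, by the triangle inequality in $L_l$, gives $\{E\|\sum_i\sigma_iz_i\|^{2l}\}^{1/l}\le Cl\sum_i\|z_i\|^2$ for vectors $z_i$. Hence

$$E_\sigma\max_j\Big\|\sum_i\sigma_i\epsilon_iZ_{ij}\Big\|^2\le\Big\{\sum_jE_\sigma\Big\|\sum_i\sigma_i\epsilon_iZ_{ij}\Big\|^{2l}\Big\}^{1/l}\le Cp^{1/l}\,l\sum_i\epsilon_i^2 .$$

Since $p^{1/l}\le e$, symmetrization and (c5) give $E\max_j\|\sum_i\epsilon_iZ_{ij}\|^2\le Cnl$.

(ii) Put $H_k=\sum_ih_iB_k^2(T_i)$. Then $EH_k\le Cn/K$ by (2.4), and $\sum_kVar(H_k)\le nEh_1^2\le Cn$ because $\sum_kB_k^4\le1$. By (A.2) and Lemma A.1,

$$H\le\max_kEH_k+\Big\{\sum_k(H_k-EH_k)^2\Big\}^{1/2}+\sum_i\omega_i=O_P\Big(\frac nK+\sqrt n\Big).$$

Assumption (A) implies $K^4/n\to0$, so $\sqrt n=o(n/K)$. $\square$

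**Remark.** The theorems also hold if (c6) and (c8) are imposed at a vector whose splines have error $O(K^{-d})$ only in $L_2$. By the $L_2$ stability of B-splines, such a vector is within $O(\sqrt{Ks}\,K^{-d})=o(b)$ of $a_0$. So (c6) holds at $a_0$ with radius $\tau/2$, and the two matrices in (c8) differ in norm by at most $Cs\sum_i\omega_i=o_P(n/K)$.
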